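\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\mb}{\mathbf}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\title{The Bandwidth Cost of Limited-PAPR Precoding in Massive MIMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularized least squares (RLS) precoder with limited peak-to-average power ratio (PAPR) bounds the transmitted samples, whereas an amplifier is driven by a waveform. We ask how much bandwidth it takes to keep the bound at all times. The setting is a real, flat, i.i.d.\ Gaussian channel in the large-system limit, with fewer users than antennas. The users must receive periodic multitone signals with vanishing distortion at all frequencies. We characterize exactly the least peak power at which any precoder can do this within a bandwidth $W$. When $W$ is a large enough multiple of the signal bandwidth, this power exceeds the sample-level minimum by a fraction of order $(B/W)^2$, where $B$ is the root-mean-square (RMS) bandwidth of the signals. The constants in both bounds are absolute. Tolerating leakage does not change this order below an explicit threshold proportional to $(B/W)^{4/3}$, and removes the excess above it. Under a large RMS bandwidth limit $\Omega$, the optimal excess is of order $(B/\Omega)^6$, while the RLS precoder applied at each instant needs at least order $(B/\Omega)^4$. At any fixed peak above the minimum, the band limit costs average power of order $W^{-3}$. All three optimal orders are attained by placing the RLS precoder between a pre-emphasis filter and a nonnegative low-pass filter.
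\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} base station with more antennas than users can spend its spare dimensions on making the transmitted signals easy to amplify \cite{studer,lse}. The limited-PAPR RLS precoder does so by solving a ridge regression over a box. Ma, Kammoun, Alrashdi, Ballal, Al-Naffouri and Alouini \cite{ma} determined its transmit power, distortion and bit error probability in the large-system limit.

Their analysis concerns one symbol vector at a time. The box, however, is there to protect the amplifier, and the amplifier sees the whole waveform. If the precoded samples are interpolated, peaks reappear between them. If the precoder is applied at every instant, the box is respected but the spectrum spreads. This raises the question studied here: \emph{how much bandwidth is needed to realize the sample-level performance of the limited-PAPR precoder in continuous time, and can any other precoder do with less?}

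\subsection{Contributions and related works}
\noindent{\bf Peak power versus bandwidth.} We work with the real Gaussian channel of \cite{ma} at load $\delta<1$, and require the distortion at the users to vanish. The number of antennas tends to infinity before the bandwidth does. Let $P_c$ be the least peak power when the spectrum is unconstrained.

We first compute the spectrum of the RLS precoder (Theorem~\ref{th:rls}). For a peak above $P_c$, its power beyond frequency $W$ decays as $W^{-3}$, like that of clipped noise \cite{vanvleck}. At $P_c$ the decay slows to $W^{-4/3}$, and the RMS bandwidth becomes infinite. Our main result, Theorem~\ref{th:main}, shows that this leakage is forced on \emph{every} precoder whose peak is close enough to $P_c$, whatever its memory or complexity. It follows that a band limit raises the least peak power by a fraction of order $(B/W)^2$. Theorems~\ref{th:rms} and~\ref{th:avg} give the corresponding laws for the RMS bandwidth and for the average power.

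The closest earlier work is \cite{ma}. Like the replica analysis \cite{lse} and the later one-bit analyses \cite{ma2,wu}, it treats a single instant. Studer and Larsson \cite{studer} posed joint precoding, modulation and peak reduction as a convex program and studied its out-of-band radiation by simulation. Continuous-time and slowly varying low-PAPR precoders were designed and evaluated in \cite{mollen,mollen2,mukherjee}. The emissions of quantized linear precoding were computed in \cite{jacobsson}. These works assess particular schemes. We know of no earlier converse on the power cost of bandwidth in this problem.

Our achievability scheme uses the classical positive kernels of approximation theory, whose accuracy is limited to order $W^{-2}$ \cite{devore}. Theorem~\ref{th:main} says that nonlinear processing across the array cannot improve on this order.

\noindent{\bf Gaussian problems with matrix variables.} A waveform has several coefficients per antenna, so the unknown is a matrix. Convex Gaussian problems of this kind have been treated by message passing \cite{loureiro} and by the matrix min-max theorem of Ghane, Malik and Hassibi \cite{ghane}. Equations for the overlap of two convex estimators appear in \cite{cad,bellec}. Our exact formulas, Theorem~\ref{th:rls}(i) and Theorem~\ref{th:exact}, are of these known types. We derive them directly by Gaussian conditioning \cite{bolthausen,lu}, which also yields the equalities that the converse needs.

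Such formulas leave a variational problem whose dimension grows with $W$. The main new step is a stability estimate for that problem which is uniform in its dimension. The estimate is cubic in the displacement, in the spirit of the exponent that Aldous and Percus found for near-optimal matchings \cite{aldous}.

\subsection{Paper Organization}
Section~\ref{sec:model} sets up the problem, Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} concludes. Sections~\ref{sec:proofs}--\ref{sec:tech} contain the proofs.

\subsection{Notations}
We write $\toP$ for convergence in probability and w.p.a.1 for ``with probability approaching one'', both as $n\to\infty$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Euclidean (or operator), Frobenius and nuclear norms.

Waveforms have period $2\pi$, and $\langle\cdot\rangle$ is the average over $[-\pi,\pi]$. Convolution is taken with respect to this average. A \emph{kernel} is an even, nonnegative trigonometric polynomial $k$ with $\langle k\rangle=1$, and $\hat k(f)=\langle k(t)\cos ft\rangle$.

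For a vector waveform $\bx$, the \emph{spectrum} $S_{\bx}(f)$, $f=0,1,\dots$, is the power on tone $f$ averaged over the entries. The \emph{structure function} is
\[
D_{\bx}(h):=\frac1n\big\langle\|\bx(t+h)-\bx(t)\|^2\big\rangle=2\sum_fS_{\bx}(f)(1-\cos fh).
\]
For a scalar stationary process, expectation replaces the average over the entries.

\section{System model and problem formulation}\label{sec:model}
A base station with $n$ antennas sends a periodic waveform $\bx(t)$, such as a block with a cyclic prefix, to $m$ users. They observe $\bH\bx(t)$ in additive noise, and should receive $\sqrt\rho\,\bs(t)$ for a given $\rho>0$.

\begin{assumption}\label{as:1}
The dimensions grow at a fixed ratio $\delta=m/n\in(0,1)$, and $\bH$ has independent $\mathcal N(0,1/n)$ entries.
\end{assumption}

\begin{assumption}\label{as:2}
For a fixed $K$ and fixed weights $w_f\ge0$ with sum one,
\[
\bs(t)=\sum_{f=1}^K\sqrt{2w_f}\cdot\frac{\mb a_f\cos ft+\mb b_f\sin ft}{\sqrt2},
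\]
where $\mb a_f,\mb b_f$ are uniform on $\{\pm1\}^m$ and independent of each other and of $\bH$.
\end{assumption}

Both assumptions are in force throughout. Tone $f$ carries power $w_f$, and we put $w_f=0$ outside $1\le f\le K$. The structure function and the RMS bandwidth $B$ of the signals are given by
\[
D_s(h)=2\sum_fw_f(1-\cos fh),\qquad B^2=\sum_ff^2w_f\le K^2 .
\]
A \emph{precoder} is any measurable rule that maps $\bH$ and the whole block of symbols to a waveform $\bx$. We use the following metrics.

\noindent{\bf Per-antenna power and distortion:} These are $P_b=\frac1n\langle\|\bx\|^2\rangle$ and $P_d=\frac1m\langle\|\bH\bx-\sqrt\rho\,\bs\|^2\rangle$. A precoder is \emph{zero-forcing (ZF) with peak $P$} if $x_i(t)^2\le P$ for all $i,t$ and $P_d\toP0$. The distortion counts all frequencies, so emission above tone $K$ must be steered away from the users.

\noindent{\bf Leakage and RMS bandwidth:} The leakage beyond an integer $W$ is $P^{-1}\sum_{f>W}S_{\bx}(f)$. The RMS bandwidth is $\big(\sum_ff^2S_{\bx}(f)/P_b\big)^{1/2}$.

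\noindent{\bf Least peak power:} $P^\star(W,L)$ is the infimum of the peaks of ZF precoders whose leakage beyond $W$ is at most $L$ w.p.a.1, and $P^\star(W):=P^\star(W,0)$. We define $P^\star_{\rm rms}(\Omega)$ in the same way for RMS bandwidth at most $\Omega$.

\noindent{\bf Least average power:} $P_b^\star(P,W)$ is the infimum of the numbers that bound $P_b$ w.p.a.1 for some ZF precoder with peak $P$ and no leakage beyond $W$.

The limited-PAPR RLS precoder, applied at each instant, is
\begin{equation}\label{eq:rls}
\hat\bx(t)=\arg\min_{x_i^2\le P}\ \|\bH\bx-\sqrt\rho\,\bs(t)\|^2+\lambda\|\bx\|^2 .
\end{equation}
Up to scaling, it depends on $\rho$ and $P$ only through $\varrho:=\rho/P$.

\section{Main results}\label{sec:results}
\subsection{Spectral characterization of the limited-PAPR precoder}
Let $\theta(y)=\max(-1,\min(1,y))$ and $\xi\sim\mathcal N(0,1)$. For $\sigma>0$, define
\[
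p=\Pp[|\sigma\xi|<1],\qquad q=\E\,\theta(\sigma\xi)^2,\qquad \kappa=\frac{2e^{-1/(2\sigma^2)}}{3\pi\sigma},\qquad \psi=\frac{\sigma^2p^2}{\delta}-q .
\]
Let $\sigma_c$ solve $p(\sigma_c)=\delta$, and put $\kappa_c=\kappa(\sigma_c)$. The function $\psi$ increases on $(0,\sigma_c]$ from $0$ to $\varrho_c:=\psi(\sigma_c)$, by \eqref{eq:deriv} below. The critical peak power and the critical leakage are
\begin{equation}\label{eq:crit}
P_c=\frac{\rho}{\varrho_c},\qquad
L_c(W)=c_\star\,\delta\Big(\frac{\varrho_c}{\kappa_c}\Big)^{2/3}\Big(\frac BW\Big)^{4/3},\qquad
c_\star=\frac{\sqrt3\,\Gamma(4/3)}{2\pi}.
\end{equation}
For a centered Gaussian pair with variances $\sigma^2$ and $\E(Y_1-Y_0)^2=d^2$, let
\begin{equation}\label{eq:T}
T(d)=pd^2-\E\big(\theta(Y_1)-\theta(Y_0)\big)^2,\qquad 0\le d\le2\sigma .
\end{equation}
By Lemma~\ref{lem:gauss}, $T$ is strictly increasing and $T(d)\sim\kappa d^3$ as $d\to0$.

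We take one result from \cite[Theorem~1 and Corollary~2]{ma}.\footnote{If $(\beta^\star,\tau^\star)$ is the saddle point of \cite{ma} for peak $1$ and power control $\varrho$, then $1/\sigma=1/\tau^\star+2\lambda/\beta^\star$ and $r=\sigma p/(\delta\tau^\star)$. The first-order conditions $\delta(\tau^\star)^2=\varrho+q$ and $\beta^\star/2=\delta\tau^\star-\sigma p>0$ give \eqref{eq:fp}. The result is stated there for a vector of signs. It extends to $\bs(t)$ because $\|\bs(t)\|^2/m\toP1$, the law of $\bH$ is rotation invariant, and \eqref{eq:rls} is $(\|\bH\|/\lambda)$-Lipschitz in $\sqrt\rho\,\bs$.} For $\lambda>0$ there are $\sigma>0$ and $r\in(0,1)$ with
\begin{equation}\label{eq:fp}
\varrho+q=\frac{\sigma^2p^2}{\delta r^2},\qquad \lambda=(1-r)\Big(\frac pr-\delta\Big),
\end{equation}
such that at each instant
\begin{equation}\label{eq:known}
\frac1n\|\hat\bx\|^2\toP Pq,\qquad \frac1m\|\bH\hat\bx-\sqrt\rho\,\bs\|^2\toP P(1-r)^2(\varrho+q).
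\end{equation}

\begin{theorem}[Spectrum of the RLS precoder]\label{th:rls}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $\lambda>0$, $D_{\hat\bx}(h)/P\toP D_\lambda(h):=pd^2-T(d)$, where $d\in[0,2\sigma]$ is the unique root of
\begin{equation}\label{eq:two}
p\Big(\frac{p}{\delta r^2}-1\Big)d^2+T(d)=\varrho D_s(h).
\end{equation}
\item Let $P\ge P_c$, and let $\lambda\to0$ slowly enough with $n$. Let $\sigma\in(0,\sigma_c]$ solve $\psi(\sigma)=\varrho$. Then \eqref{eq:rls} is ZF, $P_b\toP Pq$, and $S_{\hat\bx}/P\toP S_0$ in $\ell^1$. The structure function $D_0$ of $S_0$ is given by (i) with $r=1$.
\item If $P>P_c$, then with $v^2=\delta\varrho B^2/(p(p-\delta))$,
\[
\sum_ff^2S_0(f)=pv^2,\qquad \sum_{f>W}S_0(f)\sim\frac{2p\kappa v^3}{\pi(p-\delta)}\,W^{-3}\quad\text{as }W\to\infty .
\]
\item If $P=P_c$, then $\sum_{f>W}S_0(f)\sim L_c(W)$ as $W/K\to\infty$, uniformly in $K$ and the weights.
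\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:rls}.\end{proof}

The change of exponent can be read from \eqref{eq:two}. At $P_c$ we have $r=1$ and $p=\delta$, so the quadratic term disappears. The cubic term must then balance $\varrho_cB^2h^2$, and $d$ is of order $|h|^{2/3}$.

\subsection{Least peak power under a band limit}
From here on we optimize over all precoders. The next theorem reduces the array to a single antenna.

\begin{theorem}[Exact threshold]\label{th:exact}
Let $W\ge K$. Consider jointly stationary pairs $(X,Y)$ of random trigonometric polynomials of degree at most $W$, with $Y$ centered Gaussian and $\max_t|X(t)|\le1$. Let $\varrho_W$ be the supremum of the $\varrho$ for which some such pair satisfies
\begin{equation}\label{eq:single}
S_{Y-X}(f)+\varrho w_f\le(1-\delta)S_Y(f),\qquad 0\le f\le W .
\end{equation}
Then $P^\star(W)=\rho/\varrho_W$. For any smaller peak, the least distortion attainable within bandwidth $W$ exceeds a positive constant w.p.a.1.
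\end{theorem}
\begin{proof}See Section~\ref{pf:exact}.\end{proof}

\noindent{\bf The filtered RLS precoder.} Given a kernel $k$ of degree at most $W$ with $\hat k(f)>0$ for $f\le K$, proceed in three steps.
\begin{enumerate}
\item Divide tone $f$ of $\bs$ by $\hat k(f)$. This multiplies the signal power by $\nu:=\sum_fw_f/\hat k(f)^2$.
\item Apply \eqref{eq:rls} to the result, with $\lambda$ vanishing slowly.
\item Convolve each antenna signal with $k$.
\end{enumerate}
The last step is an average, so it preserves the box and does not increase the distortion. It also undoes the first step and removes all tones above $W$. By Theorem~\ref{th:rls}(ii), the scheme is ZF whenever $P\ge\nu P_c$.

\begin{theorem}[Inverse-square law and leakage threshold]\label{th:main}
No ZF precoder has a peak below $P_c$. Moreover, for each $\zeta\in(0,1]$ there are $c(\zeta)>0$, independent of $\delta$, and $C(\delta,\zeta)>\pi$ such that the following hold for all $K$, all weights and all $W\ge C(\delta,\zeta)K$.
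\begin{enumerate}[label=(\roman*)]
\item If $0\le L\le(1-\zeta)L_c(W)$, then
\begin{equation}\label{eq:main}
c(\zeta)\,\frac{B^2}{W^2}\ \le\ \frac{P^\star(W,L)}{P_c}-1\ \le\ \frac{\pi^2B^2}{W^2-\pi^2K^2}.
\end{equation}
The filtered RLS precoder achieves the upper bound with no leakage, for every $W>\pi K$.
\item If $L\ge(1+\zeta)L_c(W)$, then $P^\star(W,L)=P_c$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:main}.\end{proof}

With $\zeta=1$, the relative cost of a strict band limit lies between two absolute multiples of $(B/W)^2$. In particular, no finite bandwidth attains $P_c$. Also, removing any fixed fraction of the leakage of the unfiltered precoder costs the same order of peak power as removing all of it.

\subsection{RMS bandwidth and average power}
\begin{theorem}[Inverse-sixth-power law]\label{th:rms}
There are $c,C>0$, depending only on $\delta$, such that for all $\Omega\ge CK$,
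\[
c\Big(\frac B\Omega\Big)^6\le\frac{P^\star_{\rm rms}(\Omega)}{P_c}-1\le C\Big(\frac B\Omega\Big)^6 .
\]
The filtered RLS precoder achieves the upper bound.
\end{theorem}
\begin{proof}See Section~\ref{pf:rms}.\end{proof}

Without the filters, the exponent is worse.

\begin{corollary}[The unfiltered precoder]
Let $\Omega_0$ be the RMS bandwidth of $S_0$. As $P\downarrow P_c$, we have $P/P_c-1\sim C_\delta(B/\Omega_0)^4$ for some $C_\delta>0$. The RMS bandwidth of $\hat\bx$ itself is at least $\Omega_0-o_P(1)$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:rls}(iii) gives $\Omega_0^2=\delta\varrho B^2/(q(p-\delta))$. By \eqref{eq:deriv}, $\psi$ has a nondegenerate maximum at $\sigma_c$. Hence $P/P_c-1=\varrho_c/\psi(\sigma)-1$ is asymptotic to a positive multiple of $(p-\delta)^2$. The last claim follows from the convergence of each $S_{\hat\bx}(f)$ and of $P_b$.
\end{proof}

\begin{theorem}[Inverse-cube law]\label{th:avg}
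Fix $\delta$, the weights and $P>P_c$, and let $q$ be as in Theorem~\ref{th:rls}(ii). There are $c,C>0$ such that for all large $W$,
\[
cW^{-3}\le P_b^\star(P,W)-Pq\le CW^{-3}.
\]
The filtered RLS precoder achieves the upper bound.
\end{theorem}
\begin{proof}See Section~\ref{pf:avg}.\end{proof}

\noindent{\bf Numerical illustration.} For $\delta=1/2$, the formulas give $\sigma_c\approx1.483$, $\varrho_c\approx0.442$ and $q(\sigma_c)\approx0.657$. The PAPR at $P_c$ is therefore about $1.8$~dB, and $L_c(W)\approx0.30\,(B/W)^{4/3}$. For many tones of equal power, $B^2\approx K^2/3$. At $W=8K$, \eqref{eq:main} then bounds the loss in peak power by about $0.26$~dB at every load.

\section{Conclusion}\label{sec:concl}
For zero-forcing over large real Gaussian channels, the sample-level peak power $P_c$ is approached as $W^{-2}$ under a band limit and as $\Omega^{-6}$ under an RMS bandwidth limit. Both laws come from a $W^{-4/3}$ spectral tail that is forced on every nearly optimal precoder. Two linear filters make the limited-PAPR RLS precoder optimal in order.

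We have not determined the best constants in the three laws, or whether $W^2(P^\star(W)-P_c)$ converges. Our results do not cover complex or frequency-selective channels, or receivers that are allowed to discard distortion above tone $K$.

\section{Proof of main results}\label{sec:proofs}
We divide all waveforms by $\sqrt P$, so that the peak is $1$ and $\rho$ becomes $\varrho$. We use without comment that $\|\bH\|\le2$ w.p.a.1. Gaussian integration by parts gives $\E[\xi\theta(\sigma\xi)]=\sigma p$. Differentiating in $\sigma$ and using $p'<0$,
\begin{equation}\label{eq:deriv}
0<(\sigma p)'=\E[\xi^2\mb 1_{\{|\sigma\xi|<1\}}]<p,\qquad q'=2\sigma(\sigma p)',\qquad \psi'=q'\,\frac{p-\delta}{\delta}.
\end{equation}

\subsection{The conditioning framework}\label{sec:frame}
The convex programs we need can be solved to any fixed accuracy with a bounded number of products by $\bH$ and $\bH^\top$. The first lemma describes how $\bH$ acts in such a computation.

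\begin{lemma}\label{lem:rep}
Fix $\ell$. Suppose that $\ell$ products $\bH\mb v$ and $\ell$ products $\bH^\top\mb u$ are computed in a fixed order, each vector being a function of the earlier results. Then, on an enlarged probability space, there are independent standard Gaussian matrices $\mb G\in\mathbb R^{m\times\ell}$ and $\mb F\in\mathbb R^{n\times\ell}$, and matrices $\mb U,\mb V$ with $\ell$ orthonormal columns whose ranges contain all the $\mb u$ and all the $\mb v$ respectively, such that
\[
\|(\bH-\tilde\bH)\mb V\|+\|\mb U^\top(\bH-\tilde\bH)\|\toP0,\qquad \tilde\bH:=\frac{\mb G\mb V^\top+\mb U\mb F^\top}{\sqrt n}.
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:rep}.\end{proof}

Identify a trigonometric polynomial of degree at most $N$ with its $J=2N+1$ coefficients in the basis $1,\sqrt2\cos ft,\sqrt2\sin ft$. A transmitted waveform becomes $\bX\in\mathbb R^{n\times J}$, and $\sqrt\varrho\,\bs$ becomes $\bS\in\mathbb R^{m\times J}$. A stationary random polynomial has a diagonal second-moment matrix, with entries $S(0)$ and $S(f)/2$, the latter appearing twice. We have $\bS^\top\bS/m\toP\Sig$, where $\Sig$ is the diagonal matrix of the spectrum $\varrho w$.

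A change of $\bS$ of norm $o_P(\sqrt n)$ makes $\bS^\top\bS=m\Sig$, and alters $\sqrt{P_d}$ by $o_P(1)$. By rotation invariance we may then take $\bS$ deterministic.

Let $\mathcal X$ be the compact convex set of waveforms with degree at most $N$, peak $1$, and leakage beyond $W$ at most $L$. Define
\begin{equation}\label{eq:pgd}
\bX_0=\mb 0,\qquad \bX_{j+1}=\operatorname{Proj}_{\mathcal X}\big(\bX_j-\tfrac14\bH^\top(\bH\bX_j-\bS)\big).
\end{equation}
Since $\|\bX\|_F^2\le n$ on $\mathcal X$, the rate of projected gradient descent \cite[Theorem~3.1]{beck} gives, when $\|\bH\|\le2$,
\begin{equation}\label{eq:rate}
\|\bH\bX_j-\bS\|_F^2\le\min_{\bX\in\mathcal X}\|\bH\bX-\bS\|_F^2+4n/j .
\end{equation}

\begin{lemma}\label{lem:nec}
Let $N\ge K$. Suppose that $\limsup_n\Pp[\min_{\mathcal X}P_d\le\epsilon]>0$ for every $\epsilon>0$. Then there is a jointly stationary pair $(X,Y)$ of degree at most $N$, with $Y$ centered Gaussian, $|X|\le1$, $\sum_{f>W}S_X(f)\le L$, and
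\begin{equation}\label{eq:nec}
S_X=\delta S_Y-\varrho w,\qquad S_{Y-X}=(1-\delta)S_Y-\varrho w .
\end{equation}
\end{lemma}
\begin{proof}See Section~\ref{pf:nec}.\end{proof}

\subsection{Proof of Theorem \ref{th:rls}}\label{pf:rls}
\noindent\underline{Proof of (i).} Fix $t$ and $h$. By rotation invariance and the Lipschitz continuity of \eqref{eq:rls}, we may replace the targets at $t$ and $t+h$ by deterministic vectors with $\|\bs_0\|^2=\|\bs_1\|^2=m\varrho$ and $\|\bs_1-\bs_0\|^2=m\varrho D_s(h)$.

The objective is strongly convex. Projected gradient descent therefore gives feasible $\bx_0,\bx_1$ within $\epsilon\sqrt n$ of the two minimizers, in a number of steps independent of $n$. Apply Lemma~\ref{lem:rep} to both runs, followed by the products $\bH\bx_i$. We write $\approx$ when the difference vanishes in probability as $n\to\infty$ and then $\epsilon\to0$. Put
\[
\mb a_i=\frac{\mb F^\top\bx_i}{n},\qquad \mb b_i=\frac{\bs_i}{\sqrt n}-\frac{\mb G\mb V^\top\bx_i}{n},\qquad\text{so that}\quad \frac{\bs_i-\bH\bx_i}{\sqrt n}\approx\mb b_i-\mb U\mb a_i .
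\]
We have $\mb G^\top\mb G/m\toP\mb I$ and $\mb G^\top\bs_i/m\toP\mb 0$. With \eqref{eq:fp} and \eqref{eq:known}, this gives
\begin{equation}\label{eq:norms}
\|\mb b_i\|\approx\sqrt{\delta(\varrho+q)}=\frac{\sigma p}{r},\qquad \|\mb b_i-\mb U\mb a_i\|\approx(1-r)\frac{\sigma p}{r}.
\end{equation}
By the triangle inequality, $\|\mb a_i\|\ge\sigma p$ up to a vanishing error.

Let $\mb y_i=\sigma\mb F\mb a_i/\|\mb a_i\|$. The law of large numbers for the rows of $\mb F$ holds uniformly over pairs of unit vectors in $\mathbb R^\ell$. Averages over the entries of $(\mb y_0,\mb y_1)$ are thus asymptotically those of the Gaussian pair in \eqref{eq:T}, with
\[
d=\sigma\Big\|\frac{\mb a_1}{\|\mb a_1\|}-\frac{\mb a_0}{\|\mb a_0\|}\Big\| .
\]
Since $\theta(\mb y_i)$ is the projection of $\mb y_i$ on the box,
\[
\frac1n\|\bx_i-\theta(\mb y_i)\|^2\le\frac1n\|\bx_i-\mb y_i\|^2-\frac1n\|\theta(\mb y_i)-\mb y_i\|^2\approx2\sigma(\sigma p-\|\mb a_i\|).
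\]
Hence the left side vanishes and $\|\mb a_i\|\approx\sigma p$. The first fact gives $\frac1n\|\bx_1-\bx_0\|^2\approx pd^2-T(d)$. The second makes the triangle inequality tight in \eqref{eq:norms}, so $\mb U\mb a_i\approx r\mb b_i$. Therefore
\[
p^2d^2\approx\|\mb a_1-\mb a_0\|^2\approx r^2\|\mb b_1-\mb b_0\|^2\approx r^2\delta\big(\varrho D_s(h)+pd^2-T(d)\big),
\]
which is \eqref{eq:two} up to a vanishing error.

By \eqref{eq:fp}, $p>\delta r>\delta r^2$. The left side of \eqref{eq:two} thus increases strictly and continuously from $0$ to $4\varrho$ on $[0,2\sigma]$, and $d$ converges to the unique root. Bounded convergence lets us average over $t$.

\noindent\underline{Proof of (ii).} From $p>\delta r$ and \eqref{eq:fp} we get $\delta\sigma^2-q<\varrho\le\varrho_c$. The function $\delta\sigma^2-q$ equals $\varrho_c$ at $\sigma_c$, and increases beyond $\sigma_c$ by \eqref{eq:deriv}. So $\sigma<\sigma_c$ and $p>\delta$, whence $\lambda\ge\delta(1-r)^2$. As $\lambda\to0$, it follows that $r\to1$ and $\psi(\sigma)=r^2(\varrho+q)-q\to\varrho$.

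The distortion in \eqref{eq:known} therefore vanishes, and $D_\lambda\to D_0$ pointwise. All the structure functions are bounded by $4$, so the power on each tone converges, first as $n\to\infty$ and then as $\lambda\to0$. The limits $D_\lambda$ and $D_0$ are continuous at zero, so no power escapes to infinite frequency and the spectra converge in $\ell^1$. A diagonal choice of $\lambda$ proves (ii).

\noindent\underline{Proof of (iii).} With $r=1$, equation \eqref{eq:two} gives $d\le v|h|$ for all $h$, and $d\sim v|h|$ as $h\to0$. It also gives
\begin{equation}\label{eq:D0}
D_0(h)=\frac{\delta\varrho}{p-\delta}D_s(h)-\frac{p}{p-\delta}T(d).
\end{equation}
Thus $pv^2h^2-D_0(h)$ is $O(|h|^3)$ on $\mathbb R$, and is asymptotic to $\frac{p\kappa v^3}{p-\delta}|h|^3$ at zero. The second moment of $S_0$ is $\lim_{h\to0}D_0(h)/h^2=pv^2$. The tail follows from Lemma~\ref{lem:taub}(b) with $h=z/W$.

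\noindent\underline{Proof of (iv).} Now \eqref{eq:two} reads $T(d)=\varrho_cD_s(h)$. Put $b=\varrho_cB^2/W^2$. As $W/K\to\infty$, we have $\varrho_cD_s(z/W)/b\to z^2$ locally uniformly. Hence $D_0(z/W)/\big(\delta(b/\kappa_c)^{2/3}\big)\to|z|^{4/3}$ locally uniformly, and Lemma~\ref{lem:taub}(a) applies. \qed

\subsection{Proof of Theorem \ref{th:exact}}\label{pf:exact}
Take $N=W$. If $\varrho>\varrho_W$, Lemma~\ref{lem:nec} shows that $\Pp[\min_{\mathcal X}P_d\le\epsilon]\to0$ for some $\epsilon>0$. It remains to show that \eqref{eq:single} implies $\min_{\mathcal X}P_d\toP0$.

Write the coefficient vector of $Y$ as $\mb C^{1/2}\bxi$ with $\bxi\sim\mathcal N(\mb 0,\mb I_J)$. Put $\phi(\bxi)=\E[X\mid\bxi]$, $\mb A=\E[\bxi\phi^\top]$ and $\mb Q=\E[\phi\phi^\top]$. By Jensen's inequality and \eqref{eq:single},
\[
\Sig+\mb Q\preceq\mb C^{1/2}\mb A+\mb A^\top\mb C^{1/2}-\delta\mb C\preceq\mb A^\top\mb A/\delta .
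\]
The map $\phi$ takes values in the convex set of polynomials bounded by $1$. Approximating it in $L^2$ and projecting on that set, we may assume that $\phi$ is continuous and that $\delta(\Sig+\mb Q)\preceq\mb A^\top\mb A+\epsilon\mb I$.

Let $\mb R_*$ be the optimal residual and let $\mb R=\bS-\bH\bX_j$. Optimality gives $\tr\mb R_*^\top(\bS-\bH\bX')\ge\|\mb R_*\|_F^2$ for every $\bX'\in\mathcal X$. Together with \eqref{eq:rate}, this implies $\|\mb R-\mb R_*\|_F^2\le4n/j$. So
\begin{equation}\label{eq:dual}
\frac1n\|\mb R_*\|_F^2\le\frac1n\tr\mb R^\top(\bS-\bH\bX')+O(j^{-1/2})\qquad\text{for all }\bX'\in\mathcal X .
\end{equation}

We now choose $\bX'$. Apply Lemma~\ref{lem:rep}, with $\ell\ge J$, to \eqref{eq:pgd} followed by the products $\bH\bX_j$ and $\bH^\top\mb R$. Let $\bar{\mb R}=\mb U^\top\mb R/\sqrt n$. Choose $\mb O\in\mathbb R^{\ell\times J}$ with orthonormal columns such that $\tr(\bar{\mb R}^\top\mb O\mb A)=\|\bar{\mb R}\mb A^\top\|_*$. Let row $i$ of $\bX'$ be $\phi(\mb O^\top\mb F_i)$, where $\mb F_i$ is row $i$ of $\mb F$.

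By the law of large numbers, uniformly in $\mb O$, we have $\mb F^\top\bX'/n-\mb O\mb A\toP\mb 0$ and $\bX'^\top\bX'/n\toP\mb Q$. The matrix $\mb Z=\bS-\mb G\mb V^\top\bX'/\sqrt n$ therefore satisfies, w.p.a.1,
\[
\mb Z^\top\mb Z/n=\delta\big(\Sig+\bX'^\top\mb V\mb V^\top\bX'/n\big)+o_P(1)\preceq\mb A^\top\mb A+2\epsilon\mb I .
\]
Consequently
\[
\frac1n\tr\mb R^\top\mb Z\le\frac1n\|\mb R\mb Z^\top\|_*=\tr\Big(\bar{\mb R}\,\frac{\mb Z^\top\mb Z}{n}\,\bar{\mb R}^\top\Big)^{1/2}\le\|\bar{\mb R}\mb A^\top\|_*+\sqrt{2\epsilon}\,\|\bar{\mb R}\|_* .
\]
Lemma~\ref{lem:rep} now gives
\[
\frac1n\tr\mb R^\top(\bS-\bH\bX')=\frac1n\tr\mb R^\top\mb Z-\tr(\bar{\mb R}^\top\mb O\mb A)+o_P(1)\le\sqrt{2\epsilon}\,\|\bar{\mb R}\|_*+o_P(1).
\]
Here $\|\bar{\mb R}\|_*\le\sqrt{J/n}\,\|\mb R\|_F$ is bounded independently of $j$ and $\epsilon$. Insert this in \eqref{eq:dual}, and let $\epsilon\to0$ and $j\to\infty$. \qed

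\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}
\noindent\underline{Achievability.} The Fej\'er--Korovkin kernel $k_W$ has degree $W$ and $\hat k_W(1)=\cos\frac{\pi}{W+2}$ \cite{devore}. From $1-\cos ft\le f^2(1-\cos t)$ we get $\hat k_W(f)\ge1-\pi^2f^2/(2W^2)$. For $W>\pi K$ and $f\le K$, it follows that $\hat k_W(f)^2\ge1-\pi^2f^2/W^2$. Hence
\begin{equation}\label{eq:nu}
\nu-1\le\frac{\pi^2B^2}{W^2-\pi^2K^2},
\end{equation}
which is the upper bound in (i). Theorem~\ref{th:rls}(iv) gives $P^\star(W,L)\le P_c$ in (ii).

For the converse, take a ZF precoder with leakage at most $L$ and convolve its output with $k_N$, where $N$ is large. The result lies in $\mathcal X$ w.p.a.1. It is ZF for the filtered target, whose spectrum is $w'_f=\varrho w_f\hat k_N(f)^2$. Lemma~\ref{lem:nec} supplies a pair $(X,Y)$ satisfying \eqref{eq:nec} with $w'$ in place of $\varrho w$. Put
\[
\sigma^2=\E Y(0)^2,\qquad Z=Y-X,\qquad \eta=Y-\theta(Y),\qquad e=\theta(Y)-X=Z-\eta .
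\]

\noindent\underline{Step 1: one instant.} Since $|X|\le1$, we have $e\eta\ge0$. Therefore
\[
\mathcal E:=\E Z(0)^2-\E\eta(0)^2=\E\big[e(0)^2+2|e(0)\eta(0)|\big]\ge0 .
\]
Sum the second identity of \eqref{eq:nec} over $f$, and use $\E\eta(0)^2=(1-2p)\sigma^2+q$. This gives
\begin{equation}\label{eq:gap}
\sum_fw_f'=g(\sigma)-\mathcal E,\qquad g(\sigma):=(2p-\delta)\sigma^2-q .
\end{equation}
By \eqref{eq:deriv}, $g'=2\sigma(p-\delta)$. So $g$ increases up to $\sigma_c$ and decreases afterwards, with $g(\sigma_c)=\varrho_c$ and $g''(\sigma_c)<0$. In particular $\sum_fw'_f\le\varrho_c$. Letting $N\to\infty$ gives $\varrho\le\varrho_c$. Every precoder has leakage at most $1$, so this proves the first assertion of the theorem and completes (ii).

\noindent\underline{Step 2: two instants.} Use the subscripts $0,1$ for the times $0,h$, and $\Delta$ for the increment between them. Let $d^2=D_Y(h)$, and let $D'$ be the structure function of $w'$. By \eqref{eq:nec} and Lemma~\ref{lem:gauss},
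\begin{equation}\label{eq:incr}
\E(\Delta Z)^2=(1-\delta)d^2-D'(h),\qquad \E(\Delta\eta)^2=(1-p)d^2-T(d).
\end{equation}
We bound the difference of these two quantities in terms of $\mathcal E$. For any $\Lambda\ge1$,
\begin{align*}
\big|(\Delta Z)^2-(\Delta\eta)^2\big|&\le\sum_{i=0,1}\big(2e_i^2+2|e_i||\Delta\eta|\big),\\
2|e_i||\Delta\eta|&\le2\Lambda|e_i\eta_i|+\Lambda e_i^2+\Lambda^{-1}\big(|\Delta\eta|-\Lambda|\eta_i|\big)_+^2 .
\end{align*}
The last term is at most $(\Delta Y)^2/\Lambda$, and it vanishes unless $\big||Y_i|-1\big|\le|\Delta Y|$. Indeed, if $|Y_i|\ge1$, it can be nonzero only when $|Y_i|-1=|\eta_i|<|\Delta\eta|\le|\Delta Y|$. If $|Y_i|<1$, it can be nonzero only when $|Y_{1-i}|>1$. With $M(d)$ as in Lemma~\ref{lem:gauss}, \eqref{eq:incr} therefore yields the stability estimate
\begin{equation}\label{eq:key}
|T(d)-D'(h)|\le|p-\delta|\,d^2+2(\Lambda+2)\mathcal E+\frac2\Lambda M(d).
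\end{equation}
It does not involve $N$.

\noindent\underline{Step 3: the structure function is forced.} By Lemma~\ref{lem:taub}(a), there is $\omega=\omega(\zeta)>0$ with the following property. Any finite positive measure $\mu$ whose structure function is within $\omega$ of $z^{4/3}$ on $[0,1/\omega]$ satisfies
\begin{equation}\label{eq:tail}
\mu((1,\infty))>(1-\zeta)c_\star .
\end{equation}
Choose $c\in(0,1)$, depending only on $\omega$, so small that for $a\ge0$ and $0\le z\le1/\omega$,
\begin{equation}\label{eq:choice}
|a-z^2|\le30\sqrt c\,(1+a)\quad\Longrightarrow\quad|a^{2/3}-z^{4/3}|\le\omega/2 .
\end{equation}

Suppose that, for some $\delta$, the lower bound in (i) fails with this $c$ however large $C$ is. Then there is a sequence of signal spectra and bandwidths with $W/K\to\infty$, each admitting a ZF precoder with $P<P_c(1+cB^2/W^2)$ and leakage at most $(1-\zeta)L_c(W)$. Asymptotic notation now refers to this sequence.

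Put $b=\varrho_cB^2/W^2$, which tends to zero. We have $\varrho_c-cb<\varrho\le\varrho_c$. For each member of the sequence, choose $N\ge W$ so large that $\sum_fw'_f>\varrho_c-cb$. Then \eqref{eq:gap} gives
\[
\mathcal E\le cb,\qquad \sigma\to\sigma_c,\qquad |p-\delta|=O(\sqrt b).
\]
Take $h=z/W$ with $0\le z\le1/\omega$. All the estimates below are uniform in $z$. We have $D'(h)=bz^2+o(b)$.

First apply \eqref{eq:key} with a constant $\Lambda$, depending on $\delta$, so large that $2M(d)/\Lambda\le T(d)/2$ for all $d$. Lemma~\ref{lem:gauss} allows this. We obtain $T(d)\to0$, and so $d\to0$. Hence $T(d)=(1+o(1))\kappa_cd^3$, and eventually $M(d)\le13\,T(d)$. Since $b^{1/3}d^2\le b+d^3$, we also have
\[
|p-\delta|\,d^2=O(b^{1/6})(b+d^3)=o\big(b+T(d)\big).
\]

Now apply \eqref{eq:key} again, with $\Lambda=c^{-1/2}$. For $a=T(d)/b$, it gives
\[
|a-z^2|\le6\sqrt c+26\sqrt c\,a+o(1+a).
\]
So \eqref{eq:choice} eventually applies, and $D_Y(z/W)/(b/\kappa_c)^{2/3}=(1+o(1))a^{2/3}$ is within $\omega$ of $z^{4/3}$.

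\noindent\underline{Step 4: conclusion.} Apply \eqref{eq:tail} to the measure with mass $S_Y(f)/(b/\kappa_c)^{2/3}$ at $f/W$. By \eqref{eq:nec}, $S_X=\delta S_Y$ above tone $K$. Thus
\[
\sum_{f>W}S_X(f)>(1-\zeta)\,c_\star\delta\,(b/\kappa_c)^{2/3}=(1-\zeta)L_c(W).
\]
This contradicts the leakage bound in Lemma~\ref{lem:nec}. \qed

\subsection{Proof of Theorem \ref{th:rms}}\label{pf:rms}
All constants here depend only on $\delta$. Recall that $\Omega\ge CK\ge CB$.

\noindent\underline{Lower bound.} A waveform with RMS bandwidth at most $\Omega$ has leakage at most $\Omega^2/W^2$ beyond any $W$. Take $W=\lceil C_1\Omega^3/B^2\rceil$. Then
\[
\Omega^2/W^2\le C_1^{-2/3}(B/W)^{4/3}\le L_c(W)/2
\]
if $C_1$ is large, and $W\ge C_1K$. Theorem~\ref{th:main}(i) with $\zeta=1/2$ gives an excess of at least $c(1/2)B^2/W^2\ge c(B/\Omega)^6$.

\noindent\underline{Upper bound.} Use the filtered RLS precoder with kernel $k_W$, $W\ge4K$, and $P=\nu P_c$. Pre-emphasis multiplies the power of each tone by at most $3$. For the inner RLS stage, \eqref{eq:two} at $h=1/W$ thus gives $T(d)\le3\varrho_cB^2/W^2$. By Lemma~\ref{lem:gauss}, $D_0(1/W)\le\delta d^2\le C_2(B/W)^{4/3}$. Hence
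\[
\sum_{f\le W}f^2\hat k_W(f)^2S_0(f)\le2W^2D_0(1/W)\le2C_2B^{4/3}W^{2/3}.
\]
Zero-forcing and $\|\bH\|\le2$ imply $P_b/P\ge\delta\varrho/5\ge\delta\varrho_c/15$ w.p.a.1. The squared RMS bandwidth is therefore at most $C_3B^{4/3}W^{2/3}$ w.p.a.1. Take $W=\lfloor C_3^{-3/2}\Omega^3/B^2\rfloor$, which is at least $4K$ when $C$ is large, and apply \eqref{eq:nu}. \qed

\subsection{Proof of Theorem \ref{th:avg}}\label{pf:avg}
\noindent\underline{Lower bound.} Let $\bx$ be ZF with no leakage beyond $W$, and fix $\lambda>0$. Strong convexity in \eqref{eq:rls}, averaged over time, gives
\[
\frac\delta\lambda P_d(\bx)+P_b(\bx)\ge P_b(\hat\bx)+\frac1n\big\langle\|\bx-\hat\bx\|^2\big\rangle\ge P_b(\hat\bx)+\sum_{f>W}S_{\hat\bx}(f).
\]
Let $n\to\infty$ and then $\lambda\to0$, and apply Theorem~\ref{th:rls}(iii).

\noindent\underline{Upper bound.} Use the Jackson kernel $k(t)\propto(\sin(Nt/2)/\sin(t/2))^6$ with $N=\lfloor W/3\rfloor$. It has degree at most $W$, and $k(t)=O(W(1+W|t|)^{-6})$ on $[-\pi,\pi]$. Hence $\nu\to1$ and $\langle(k*k)(h)|h|^3\rangle=O(W^{-3})$.

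Mark the quantities of the inner RLS stage with tildes. For large $W$, $\tilde\varrho=\nu\varrho$ stays bounded away from $\varrho_c$. The limiting output power is
\[
\tilde q-\sum_f\big(1-\hat k(f)^2\big)\tilde S_0(f)=\tilde q-\tfrac12\big\langle(k*k)\tilde D_0\big\rangle .
\]
Insert \eqref{eq:D0}. The term containing $T$ is $O(|h|^3)$ and contributes $O(W^{-3})$. For the other term,
\[
\tfrac12\big\langle(k*k)\,\tilde\varrho\tilde D_s\big\rangle=\sum_f\frac{\varrho w_f}{\hat k(f)^2}\big(1-\hat k(f)^2\big)=\tilde\varrho-\varrho .
\]
The output power is thus $\tilde q-\frac{\delta}{\tilde p-\delta}(\tilde\varrho-\varrho)+O(W^{-3})$. By \eqref{eq:deriv}, $dq/d\psi=\delta/(p-\delta)$, which increases with $\sigma$. So $\tilde q-q\le\frac{\delta}{\tilde p-\delta}(\tilde\varrho-\varrho)$, and the output power is at most $q+O(W^{-3})$. \qed

\section{Proof of Lemma \ref{lem:rep} and Lemma \ref{lem:nec}}
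\subsection{Proof of Lemma \ref{lem:rep}}\label{pf:rep}
This is the conditioning argument of \cite{bolthausen,lu}. By Gram--Schmidt we may assume that the queries $\mb v_j$ are orthonormal, and likewise the $\mb u_i$. A redundant query is replaced by any new direction. Let $\mb U_-,\mb V_-$ collect the queries made before the current one. Define the columns of $\mb G$ and $\mb F$ by
\[
\mb g_j=\sqrt n(\mb I-\mb U_-\mb U_-^\top)\bH\mb v_j+\mb U_-\bxi_j,\qquad
\mb f_i=\sqrt n(\mb I-\mb V_-\mb V_-^\top)\bH^\top\mb u_i+\mb V_-\bxi_i',
\]
where $\bxi_j,\bxi_i'$ are fresh standard Gaussian vectors.

Given the past, $(\mb I-\mb U_-\mb U_-^\top)\bH(\mb I-\mb V_-\mb V_-^\top)$ has the same law as it would for an independent copy of $\bH$. Each new column is therefore standard Gaussian and independent of the past.

If $\mb u_i$ precedes $\mb v_j$, then $\mb f_i^\top\mb v_j=\sqrt n\,\mb u_i^\top\bH\mb v_j$. Otherwise $\mb f_i^\top\mb v_j=[\bxi_i']_j$. Hence
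\[
\sqrt n(\bH-\tilde\bH)\mb v_j=-\mb U_-\bxi_j-\sum_{i\text{ after }j}[\bxi_i']_j\,\mb u_i,
\]
whose norm is bounded in probability. The same argument applies to $(\bH-\tilde\bH)^\top\mb u_i$. \qed

\subsection{Proof of Lemma \ref{lem:nec}}\label{pf:nec}
Fix $\epsilon\in(0,1)$. By \eqref{eq:rate}, there is a fixed $j$ such that $\bX=\bX_j$ has distortion at most $2\epsilon$, with probability bounded away from zero along a subsequence. Put $\mb Q=\bX^\top\bX/n$.

\noindent{\bf Shift invariance.} A time shift acts as $\bX\mapsto\bX\mb O_t$ with $\mb O_t$ orthogonal, and preserves $\mathcal X$. Replacing $\bS$ by $\bS\mb O_t$ in \eqref{eq:pgd} thus replaces $\bX$ by $\bX\mb O_t$. The matrix $\bS\mb O_t$ has the same Gram matrix as $\bS$, so it is a left rotation of $\bS$. By the rotation invariance of $\bH$, the matrices $\bX\mb O_t$ and $\bX$ have the same law. So $\E\mb Q$ commutes with every $\mb O_t$.

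Induction in \eqref{eq:pgd} shows that $\bX/\sqrt n$, and hence $\mb Q$, is a Lipschitz function of $\bH$ on $\{\|\bH\|\le2\}$, with a constant independent of $n$. Since $\mb Q$ is bounded, Gaussian concentration gives $\mb Q-\E\mb Q\toP\mb 0$.

\noindent{\bf The Gram identity.} Apply Lemma~\ref{lem:rep} to \eqref{eq:pgd} followed by the product $\bH\bX$. With $\mb A=\mb F^\top\bX/n$,
\[
\sqrt n\,\mb U\mb A=\Big(\bS-\frac{\mb G\mb V^\top\bX}{\sqrt n}\Big)+(\tilde\bH\bX-\bS).
\]
Take Gram matrices, using $\mb G^\top\mb G/m\toP\mb I$, $\mb G^\top\bS/m\toP\mb 0$ and $\mb V\mb V^\top\bX=\bX$. When the distortion is at most $2\epsilon$, we obtain
\begin{equation}\label{eq:gram}
\mb A^\top\mb A=\delta(\Sig+\mb Q)+O(\sqrt\epsilon)+o_P(1),
\end{equation}
where the implied constant depends only on $\varrho$.

\noindent{\bf Passing to the limit.} We can select a sequence of realizations, with $n\to\infty$, along which the distortion is at most $2\epsilon$, all the $o_P(1)$ terms vanish, and the empirical law of the rows of $\mb F$ converges to $\mathcal N(\mb 0,\mb I_\ell)$ together with its second moments. Along a further subsequence, the empirical law of the rows of $(\mb F,\bX)$ converges to the law of a pair $(\bxi,X)$.

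The limit $X$ obeys the peak and leakage constraints. The limits of $\mb A$ and $\mb Q$ are $\E[\bxi X^\top]$ and $\E[XX^\top]$. Put $Y=\mb A^\top\bxi/\delta$. This is a centered Gaussian vector with covariance $\mb C=\mb A^\top\mb A/\delta^2$, and by \eqref{eq:gram},
\[
\E[YX^\top]=\delta\mb C,\qquad \delta\mb C=\Sig+\mb Q+O(\sqrt\epsilon).
\]
Let $\epsilon\to0$ and take a weak limit of $(X,Y)$ in $\mathbb R^{2J}$. Second moments converge, since $X$ is bounded and $Y$ is Gaussian with bounded covariance. In the limit,
\[
\mb Q=\delta\mb C-\Sig,\qquad \E(Y-X)(Y-X)^\top=(1-\delta)\mb C-\Sig .
\]
Both $\mb Q$ and $\Sig$ commute with time shifts, so $\mb C$ does too. Shifting $(X,Y)$ by an independent uniform time therefore keeps $Y$ Gaussian and preserves these identities. It makes the pair jointly stationary, which gives \eqref{eq:nec}. \qed

\section{Two useful technical lemmas}\label{sec:tech}
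\begin{lemma}\label{lem:gauss}
For the pair in \eqref{eq:T}, let $\Delta Y=Y_1-Y_0$, $\eta_i=Y_i-\theta(Y_i)$ and
\[
M(d)=\E\big[(\Delta Y)^2\,\mb 1_{\{||Y_0|-1|\le|\Delta Y|\}}\big].
\]
Then $\E(\eta_1-\eta_0)^2=(1-p)d^2-T(d)$, and $T$ is continuous and strictly increasing. Uniformly for $\sigma$ in a compact subset of $(0,\infty)$,
\[
T(d)/d^3\to\kappa,\qquad M(d)/d^3\to12\kappa\qquad\text{as }d\to0 .
\]
With the same uniformity, both ratios are bounded on $(0,2\sigma]$, and the first is bounded away from zero.
\end{lemma}
\begin{proof}
Gaussian integration by parts gives $\E[\Delta Y(\theta(Y_1)-\theta(Y_0))]=pd^2$, which proves the identity. It also shows that the derivative of $\E[\theta(Y_0)\theta(Y_1)]$ with respect to the covariance $\sigma^2-d^2/2$ is $\Pp[|Y_0|<1,|Y_1|<1]$. Hence, for $0<d<2\sigma$,
\[
T'(d)=2d\,\Pp[|Y_0|<1\le|Y_1|]>0 .
\]
The midpoint $(Y_0+Y_1)/2$ is independent of $\Delta Y$ and has variance $\sigma^2-d^2/4$. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density at $1$, and condition on a small value of $\Delta Y$. The event in $T'$ confines the midpoint to one interval of length $|\Delta Y|$ at $1$ or $-1$. The event in $M$ confines it to two intervals of length $2|\Delta Y|$ at $\pm1$. By dominated convergence,
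\[
T'(d)\sim2d\varphi\,\E|\Delta Y|=3\kappa d^2,\qquad M(d)\sim4\varphi\,\E|\Delta Y|^3=12\kappa d^3 .
\]
The bounds away from $d=0$ follow from the monotonicity of $T$ and from $T,M\le d^2$.
\end{proof}

The last lemma is a Tauberian statement of the kind in \cite{pitman}, for a sequence of measures.

\begin{lemma}\label{lem:taub}
Let $\mu_j$ be finite positive measures on $[0,\infty)$, with structure functions $D_j(z)=2\int(1-\cos fz)\,\mu_j(df)$.
\begin{enumerate}[label=(\alph*)]
\item If $D_j(z)\to|z|^{4/3}$ locally uniformly, then $\mu_j((1,\infty))\to c_\star$.
\item If, for some numbers $a_j$, we have $a_jz^2-D_j(z)\to|z|^3$ pointwise and $|a_jz^2-D_j(z)|\le C|z|^3$, then $\mu_j((1,\infty))\to2/\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi$ be smooth, even, compactly supported and equal to $1$ near zero. Write $\chi(f)=\int u(z)\cos fz\,dz$ with $u$ a Schwartz function. Then $\int u=1$, $\int z^2u=0$, and
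\[
\int(1-\chi)\,d\mu_j=\tfrac12\int u(z)D_j(z)\,dz .
\]
In case (a), the subadditivity of $\sqrt{D_j}$ gives $D_j(z)\le(1+|z|)^2\sup_{[0,1]}D_j$. In case (b), the term $a_jz^2$ integrates to zero. Dominated convergence thus applies in both cases. Now use
\[
|z|^{4/3}=\frac{8c_\star}{3}\int_0^\infty\frac{1-\cos fz}{f^{7/3}}\,df,\qquad
|z|^3=\frac{12}\pi\int_0^\infty\frac{\cos fz-1+f^2z^2/2}{f^4}\,df .
\]
By Fubini's theorem, $\int(1-\chi)\,d\mu_j$ tends to $\frac{4c_\star}{3}\int_0^\infty(1-\chi)f^{-7/3}df$ in case (a), and to $\frac6\pi\int_0^\infty(1-\chi)f^{-4}df$ in case (b). Approximating the indicator of $(1,\infty)$ from above and below by functions $1-\chi$ completes the proof.
\end{proof}

\end{document}
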